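\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\boldsymbol{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\that}{\widehat{\theta}_n}
\newcommand{\toL}{\stackrel{L}{\longrightarrow}}
\newcommand{\toas}{\stackrel{a.s.}{\longrightarrow}}

\begin{document}

\noindent A SHORT PROOF OF THE LIMIT THEOREM FOR A GOODNESS-OF-FIT TEST FOR THE BIVARIATE POISSON DISTRIBUTION

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

Novoa-Mu\~noz (2019) tests for the bivariate Poisson distribution by means of three differential equations for its probability generating function. Under the null hypothesis his statistic converges to a weighted sum of $\chi^2$ variables. We prove this theorem by computing one expectation in two ways, so that the only central limit theorem needed is the one for independent, identically distributed real variables. No tightness argument, truncation or theory of $V$-statistics is used. The same computation handles local alternatives, and a coupling handles the bootstrap. We also prove the underlying characterization without recurrence relations.

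\section{Introduction}

The bivariate Poisson distribution (BPD) describes two counts that share a common component. It is the law $BP(\theta)$ of $(Y_1+Y_3,Y_2+Y_3)$, for independent Poisson variables $Y_1,Y_2,Y_3$ whose means are $\theta_1-\theta_3$, $\theta_2-\theta_3$ and $\theta_3$. The parameter ranges over the open set $\Theta$ on which these three means are positive, and the probability generating function (pgf) is
\[
g_\theta(u)=\exp\{\theta_1(u_1-1)+\theta_2(u_2-1)+\theta_3(u_1-1)(u_2-1)\}.
\]

Baringhaus and Henze (1992) turned a differential equation for the pgf into a test for the univariate Poisson law. Bivariate tests of this kind were given by Novoa-Mu\~noz and Jim\'enez-Gamero (2014) and by Novoa-Mu\~noz (2019), cited below as NJ (2014) and N (2019). The main theorem of N (2019), his Theorem 2, gives the asymptotic null distribution of a statistic $T_{n,w}$. Our purpose is to prove it more simply.

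The idea is as follows. Up to a negligible term, $T_{n,w}$ equals a quadratic form $V_n=n^{-1}\sum_{i,j}h(\X_i,\X_j)$. Take a centred Gaussian function $\Gamma$ with covariance $h$, independent of the data, and consider the real variable $n^{-1/2}\sum_i\Gamma(\X_i)$. Given the data, it is exactly normal with variance $V_n$. Given $\Gamma$, it is asymptotically normal with a variance $Q$ that is a weighted sum of $\chi^2$ variables. Comparing the two descriptions shows that $V_n$ converges in law to $Q$.

Theorem 2 is obtained at full strength, and its hypothesis that the estimator converges almost surely is not needed. We also prove the accompanying Proposition 1 and Theorems 1, 3 and 4, keeping the numbering of N (2019). For the bootstrap result, Theorem 3, we require explicitly that the linear expansion of the estimator remain valid in the bootstrap samples. Remark \ref{rem} shows that this requirement cannot be omitted. The proofs are collected in the Appendix.

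We use the following notation. The observations $\X_1,\ldots,\X_n$ are independent, identically distributed (iid) copies of a vector $\X$ in $\mathbb{N}_0^2$, and $g_n(u)=n^{-1}\sum_iu_1^{X_{i1}}u_2^{X_{i2}}$ is their empirical pgf. For a function $\tau$ on $\mathbb{N}_0^2$ we put
\[
S_n\tau=\frac{1}{\sqrt n}\sum_{i=1}^n\tau(\X_i).
\]
Probability and expectation under $BP(\theta)$ are written $P_\theta$ and $E_\theta$, and $\that$ is an estimator of $\theta$. Vectors are rows, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the coordinatewise product. The arrows $\toL$ and $\toas$ indicate convergence in law and almost sure (a.s.) convergence as $n\to\infty$.

\section{Review of the existing proofs, and of the tools used}

\subsection{Existing proofs}

For the proofs of its four theorems, N (2019) refers to the analogous arguments in NJ (2014). The monograph of Novoa-Mu\~noz (2018) develops the theory of the earlier statistics in detail. Its tools include the central limit theorem (CLT) in Hilbert space and the version for triangular arrays due to Kundu, Majumdar and Mukherjee (2000).

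There are two standard routes to a weighted $\chi^2$ limit. One is the CLT in Hilbert space, followed by an expansion of the Gaussian limit. The other is the limit theorem for degenerate $V$-statistics (Gregory, 1977; Serfling, 1980, Theorem 6.4.1B). Both rest on a multivariate CLT for finitely many coordinates, a bound on the remaining coordinates that is uniform in $n$, and an interchange of two limits. Our proof replaces these three steps by the scalar CLT and Fubini's theorem. It shares with the standard routes the linearization in $\that$ and the eigenfunction expansion, both of which are part of the statement of the theorem.

The characterization is proved in N (2019) by a sketch that matches power series coefficients and reduces the resulting recurrences to a theorem of Kawamura (1985). Related characterizations of the BPD, by Stein identities, appear in Wang and Wei\ss\ (2026).

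\subsection{Tools used}

The devices we use are classical. Writing $\exp(-s^2V/2)$ as a Gaussian characteristic function, so as to linearize a quadratic form $V$, is the Hubbard--Stratonovich transformation (Hubbard, 1959). It is also familiar from proofs of the Minlos--Sazonov theorem. Comparing normalized sums by coupling their summands is the method of Bickel and Freedman (1981, Section 8). Proposition 1 follows from the usual uniqueness argument for the Goursat problem, and Theorem 4 uses the usual second moment criterion for contiguity.

Besides the scalar CLT, the proof of Theorem 2 needs three textbook facts.

\begin{itemize}
\item[(F1)] A symmetric kernel $h\in L^2(P\times P)$ equals $\sum_j\lambda_j\phi_j(x)\phi_j(y)$ in $L^2(P\times P)$. Here the $\lambda_j$ are the nonzero eigenvalues of its integral operator on $L^2(P)$, and the $\phi_j$ are corresponding orthonormal eigenfunctions.
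\item[(F2)] If the $\xi_j$ are iid $N(0,1)$ and $\sum_ja_j^2<\infty$, then $\sum_ja_j\xi_j$ converges a.s.\ and has law $N(0,\sum_ja_j^2)$.
\item[(F3)] If $V_n$ and $Q$ take values in $[0,\infty)$ and $Ee^{-tV_n}\to Ee^{-tQ}$ for all $t>0$, then $V_n\toL Q$ (Feller, 1971, Section XIII.1).
\end{itemize}

\section{The characterization of the BPD}

Let $f(u;\theta)=\theta_3+\{\theta_2+\theta_3(u_1-1)\}\{\theta_1+\theta_3(u_2-1)\}$. For a pgf $g$, define the following $\mathbb{R}^3$-valued functions of $u\in[0,1]^2$:
\begin{gather*}
F(\theta)=\bigl(\theta_1,\ \theta_2,\ f(u;\theta)\bigr),\qquad
\bar g=\bigl(g(u_1,1),\ g(1,u_2),\ g(u)\bigr),\\[1mm]
D(g;\theta)=\left(\frac{\partial g(u_1,1)}{\partial u_1},\ \frac{\partial g(1,u_2)}{\partial u_2},\ \frac{\partial^2g(u)}{\partial u_1\partial u_2}\right)-F(\theta)\circ\bar g .
\end{gather*}

\begin{proposition}\label{prop}
Let $\theta\in\Theta$. A pgf $g$ satisfies $D(g;\theta)=0$ on $[0,1)^2$ if and only if $g=g_\theta$.
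\end{proposition}

Fix a weight function, that is, a measurable $w\geq0$ on $[0,1]^2$ with $0<\int w<\infty$. Let $\HH$ be the Hilbert space of functions $\varphi:[0,1]^2\to\mathbb{R}^3$ with $\|\varphi\|_\HH^2=\int\|\varphi(u)\|^2w(u)\,du<\infty$. The statistic of N (2019) is
\[
T_{n,w}=\|Z_n\|_\HH^2,\qquad Z_n=\sqrt n\,D(g_n;\that).
\]

\begin{theorem}\label{t1}
Let $\X$ have pgf $g$, and let the three derivatives in $D(g;\theta)$ exist and be continuous on $[0,1]^2$. If $\that\toas\theta\in\mathbb{R}^3$, then $T_{n,w}/n\toas\eta(g;\theta)=\|D(g;\theta)\|_\HH^2$.
\end{theorem}

\section{The null distribution and its bootstrap estimator}

N (2019) cites its assumptions from NJ (2014) by number, describing the first as asymptotic linearity of $\that$. We write them out in their customary form, without having checked the wording against NJ (2014).

\begin{assumption}\label{a1}
For each $\theta\in\Theta$, under $P_\theta$,
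\[
\sqrt n(\that-\theta)=S_n\ell(\cdot\,;\theta)+o_P(1),
\]
where $\ell:\mathbb{N}_0^2\times\Theta\to\mathbb{R}^3$ satisfies $E_\theta\ell(\X;\theta)=0$ and $E_\theta\|\ell(\X;\theta)\|^2<\infty$.
\end{assumption}

The derivative of $F$ at $\theta$ in the direction $v$ is $\dot F_\theta(v)=(v_1,v_2,vB^\top)$, where $B$ is the gradient of $f$ with respect to $\theta$:
\begin{gather*}
B_1=\theta_2+\theta_3(u_1-1),\qquad B_2=\theta_1+\theta_3(u_2-1),\\
B_3=1+\theta_1(u_1-1)+\theta_2(u_2-1)+2\theta_3(u_1-1)(u_2-1).
\end{gather*}
For $x,y\in\mathbb{N}_0^2$ put
\begin{gather*}
R(x;\theta)=D(u_1^{x_1}u_2^{x_2};\theta),\qquad
W^0(x;\theta)=R(x;\theta)-\dot F_\theta\bigl(\ell(x;\theta)\bigr)\circ\bar g_\theta,\\
h(x,y)=\langle W^0(x;\theta),W^0(y;\theta)\rangle_\HH .
\end{gather*}
The coordinates of $W^0$ are the functions $W_1^0,W_2^0,W_3^0$ of N (2019), and $h$ is his kernel. We can now state the main theorem.

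\begin{theorem}\label{t2}
Let $\X\sim BP(\theta)$, let Assumption \ref{a1} hold, and put $W_n=S_nW^0(\cdot\,;\theta)$. Then
\[
T_{n,w}=\|W_n\|_\HH^2+o_P(1)\qquad\text{and}\qquad T_{n,w}\toL\sum_j\lambda_j\chi^2_{1j}.
\]
Here the $\chi^2_{1j}$ are iid $\chi^2_1$ variables, and the $\lambda_j$ are the nonzero eigenvalues of the operator $C(\theta)\tau(x)=E_\theta\{h(x,\X)\tau(\X)\}$ on $L^2(P_\theta)$.
\end{theorem}

The parametric bootstrap draws a sample of size $n$ from $BP(\that)$ and recomputes the estimator and the statistic from it. Call the result $T^*_{n,w}$, and let $P_*$ be probability conditional on the data.

\begin{assumption}\label{a2}
Assumption \ref{a1} holds and, for the point $\theta$ and some neighbourhood $\Theta_0\subset\Theta$ of it,
\begin{itemize}
\item[(a)] $\sup_{\vartheta\in\Theta_0}E_\vartheta\bigl[\|\ell(\X;\vartheta)\|^2I_{\{\|\ell(\X;\vartheta)\|>\gamma\}}\bigr]\to0$ as $\gamma\to\infty$;
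\item[(b)] for each $x$, the map $\vartheta\mapsto\ell(x;\vartheta)$ is continuous at $\theta$;
\item[(c)] whenever $\vartheta_n\to\theta$, we have $\sqrt n(\that-\vartheta_n)=S_n\ell(\cdot\,;\vartheta_n)+o_P(1)$ under $P_{\vartheta_n}$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t3}
Let $\X$ have any law on $\mathbb{N}_0^2$. If $\that\toas\theta\in\Theta$ and Assumption \ref{a2} holds, then
\[
\sup_{t\in\mathbb{R}}\bigl|P_*(T^*_{n,w}\leq t)-P_\theta(T_{n,w}\leq t)\bigr|\toas0 .
\]
\end{theorem}

\begin{remark}\label{rem}
{\rm The moment estimator, which consists of the two sample means and the sample covariance, satisfies Assumption \ref{a2} with
\[
\ell(x;\vartheta)=\bigl(x_1-\vartheta_1,\ x_2-\vartheta_2,\ (x_1-\vartheta_1)(x_2-\vartheta_2)-\vartheta_3\bigr).
\]
Indeed, the only remainder is $-\sqrt n(\bar X_1-\vartheta_1)(\bar X_2-\vartheta_2)$, whose mean absolute value under $P_\vartheta$ is at most $\sqrt{\vartheta_1\vartheta_2/n}$.

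Without (c), Theorem \ref{t3} is false, as an estimator of Hodges type shows (compare Beran, 1997). Fix $\theta\in\Theta$ and let $\vartheta_n=\theta+(n^{-1/4},0,0)$. Put $\that=\vartheta_n$ if all observations equal $(0,0)$. Otherwise put $\that=\theta$ if $|\bar X_1-\vartheta_{n1}|\leq n^{-1/3}$, and use the moment estimator in all remaining cases. Under any fixed BPD the two exceptional events have probability tending to $0$, by Chebyshev's inequality. So Assumption \ref{a1}, (a) and (b) hold. Now let $\X\equiv(0,0)$, so that $\that=\vartheta_n\to\theta$. In a sample from $BP(\vartheta_n)$ the estimator equals $\theta$ with probability tending to $1$. The first coordinate of $Z_n$ is then $S_nR_1(\cdot\,;\vartheta_n)+n^{1/4}g_n(u_1,1)$. In $L^2(w)$ the first term is $O_P(1)$, and $g_n(u_1,1)\to e^{\theta_1(u_1-1)}$ in probability. Hence $T^*_{n,w}\to\infty$ in probability.}
\end{remark}

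\section{Behaviour under alternatives}

Suppose that the hypotheses of Theorems \ref{t1} and \ref{t3} hold and that $\eta(g;\theta)>0$. Then, a.s., $T_{n,w}\to\infty$ while the bootstrap critical values stay bounded, so the power tends to $1$. When $w>0$ almost everywhere, Proposition \ref{prop} gives $\eta(g;\theta)>0$ whenever $g$ is not the pgf of a BPD.

For local alternatives, let $\phi_j$ be orthonormal eigenfunctions of $C(\theta)$ belonging to the $\lambda_j$.

\begin{theorem}\label{t4}
Let Assumption \ref{a1} hold. Let the sample be drawn from the probability mass function $P_n(x)=P_\theta(x)\{1+n^{-1/2}\beta_n(x)\}$, where $\beta_n\to\beta$ in $L^2(P_\theta)$. Put $b(x)=\beta(x)P_\theta(x)$ and $c_j=\sum_xb(x)\phi_j(x)$. Then, with $\zeta_j$ iid $N(0,1)$,
\[
T_{n,w}\toL\sum_j\lambda_j(\zeta_j+c_j)^2 .
\]
\end{theorem}

\section*{Appendix}
\subsection*{Proofs}

We begin with the main theorem, whose proof uses none of the other results stated above. Put $m(x)=(1+x_1)(1+x_2)$. For $\vartheta$ in a bounded set, the definitions give a constant $K$ such that
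\begin{equation}\label{bound}
\|R(x;\vartheta)\|_\HH\leq Km(x),\qquad \|W^0(x;\vartheta)\|_\HH\leq K\{m(x)+\|\ell(x;\vartheta)\|\}.
\end{equation}
If $\X$ has pgf $g$ and $Em(\X)<\infty$, termwise differentiation gives $ER(\X;\vartheta)=D(g;\vartheta)$. Differentiating $g_\vartheta$ gives $D(g_\vartheta;\vartheta)=0$. Hence, under $P_\vartheta$, the variable $W^0(\X;\vartheta)$ is centred and square integrable.

\begin{lemma}\label{lem}
Let the sample be drawn from $BP(\vartheta_n)$, where $\vartheta_n\to\theta$. Suppose that $L_n=S_n\ell(\cdot\,;\vartheta_n)$ is $O_P(1)$ and that $\sqrt n(\that-\vartheta_n)=L_n+o_P(1)$. Then $\|Z_n-S_nW^0(\cdot\,;\vartheta_n)\|_\HH=o_P(1)$.
\end{lemma}

\noindent{\bf Proof} \hspace{2pt}
Put $A_n=\sqrt n\{F(\that)-F(\vartheta_n)\}$ and $A_n'=\dot F_{\vartheta_n}(L_n)$. The function $F$ is a quadratic polynomial in the parameter, with coefficients bounded in $u$. So $A_n'=O_P(1)$ and $A_n-A_n'=o_P(1)$, uniformly in $u$. Since $Z_n=S_nR(\cdot\,;\vartheta_n)-A_n\circ\bar g_n$,
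\[
Z_n-S_nW^0(\cdot\,;\vartheta_n)=(A_n'-A_n)\circ\bar g_n+A_n'\circ(\bar g_{\vartheta_n}-\bar g_n).
\]
Each coordinate of $\bar g_n(u)$ is an average of $n$ iid variables with values in $[0,1]$, and $E\bar g_n=\bar g_{\vartheta_n}$. Thus $\bar g_n$ is bounded and $E\|\bar g_n-\bar g_{\vartheta_n}\|_\HH^2\leq3n^{-1}\int w$. Both terms are therefore $o_P(1)$ in $\HH$. \hfill$\Box$

\vskip 4mm
\noindent{\bf Proof of Theorem \ref{t2}} \hspace{2pt}
Put $V_n=\|W_n\|_\HH^2=n^{-1}\sum_{i,k}h(\X_i,\X_k)$. Then $E_\theta V_n=E_\theta h(\X,\X)<\infty$, so Lemma \ref{lem} with $\vartheta_n=\theta$ gives $T_{n,w}=V_n+o_P(1)$.

Since $h(x,y)^2\leq h(x,x)h(y,y)$, (F1) gives $h(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$. This holds at every $(x,y)$, because every point of $\mathbb{N}_0^2$ has positive probability. We have $\lambda_j=\|E_\theta\{\phi_j(\X)W^0(\X;\theta)\}\|_\HH^2>0$. Also $C(\theta)1=0$, because $W^0$ is centred, so each $\phi_j$ is orthogonal to the constants. Thus
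\[
E_\theta\phi_j(\X)=0,\qquad\sum_j\lambda_j=E_\theta h(\X,\X)<\infty,\qquad V_n=\sum_j\lambda_j(S_n\phi_j)^2 .
\]

Let $\xi=(\xi_j)$ be iid $N(0,1)$, independent of the data, and define
\[
Q=\sum_j\lambda_j\xi_j^2,\qquad\Gamma(x)=\sum_j\sqrt{\lambda_j}\,\xi_j\phi_j(x).
\]
The variable $Q$ has finite mean, so it is finite a.s. For each $\xi$ with $Q<\infty$, the series for $\Gamma$ converges in $L^2(P_\theta)$, hence pointwise, and $\Gamma(\X)$ has mean $0$ and variance $Q$.

Given the data, $S_n\Gamma=\sum_j\sqrt{\lambda_j}(S_n\phi_j)\xi_j$ has law $N(0,V_n)$, by (F2). Given $\xi$, we have $S_n\Gamma\toL N(0,Q)$, by the scalar CLT. By Fubini's theorem and bounded convergence, for every real $s$,
\begin{equation}\label{key}
Ee^{-s^2V_n/2}=Ee^{\ii sS_n\Gamma}=E\bigl\{E\bigl(e^{\ii sS_n\Gamma}\mid\xi\bigr)\bigr\}\longrightarrow Ee^{-s^2Q/2}.
\end{equation}
By (F3), $V_n\toL Q$, and so $T_{n,w}\toL Q$. \hfill$\Box$

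\vskip 4mm
\noindent{\bf Proof of Proposition \ref{prop}} \hspace{2pt}
We have seen that $g_\theta$ is a solution. Let $g$ be another, and put $d=g-g_\theta$. The first two equations are linear ordinary differential equations, and $g$ is continuous with $g(1,1)=1$. So $d$ vanishes on the sides $u_1=1$ and $u_2=1$ of the square. Integrating $\partial^2d/\partial u_1\partial u_2=fd$ over $[u_1,t]\times[u_2,t]$ and letting $t\uparrow1$, we get
\[
d(u)=\int_{u_1}^1\int_{u_2}^1f(v;\theta)\,d(v)\,\mathrm{d}v_2\,\mathrm{d}v_1 .
\]
Let $M$ be the maximum of $|f|$ on $[0,1]^2$. Starting from $|d|\leq1$, induction gives $|d(u)|\leq M^k(1-u_1)^k/k!$ for every $k$. Hence $d=0$. \hfill$\Box$

\vskip 4mm
\noindent{\bf Proof of Theorem \ref{t1}} \hspace{2pt}
Letting $u\uparrow(1,1)$ in the three derivatives gives $Em(\X)<\infty$, by monotone convergence. Let $p$ and $p_n$ be the true and the empirical mass functions. By (\ref{bound}),
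\[
\|D(g_n;\that)-D(g;\theta)\|_\HH\leq\|F(\that)-F(\theta)\|_\HH+K\sum_xm(x)|p_n(x)-p(x)| .
\]
The first term tends to $0$ a.s. By the strong law, a.s., $mp_n\to mp$ pointwise and $\sum mp_n\to\sum mp$. So the second term tends to $0$ by Scheff\'e's lemma. \hfill$\Box$

\vskip 4mm
\noindent{\bf Proof of Theorem \ref{t3}} \hspace{2pt}
At $x=(0,0)$, the first coordinate of $W^0(x;\theta)$ is $-\theta_1-\ell_1(x;\theta)e^{\theta_1(u_1-1)}$, which vanishes for at most one $u_1$. So $h\neq0$, there is at least one $\lambda_j$, and $Q$ has a continuous distribution function. Convergence in law to $Q$ is therefore uniform convergence of distribution functions. Since $\that\toas\theta$, it is enough to show that $T_{n,w}\toL Q$ under $P_{\vartheta_n}$, for each nonrandom sequence $\vartheta_n\to\theta$ in $\Theta_0$.

Take independent Poisson processes $N_1,N_2,N_3$ of rate one, and put
\[
\X(\vartheta)=\bigl(N_1(\vartheta_1-\vartheta_3)+N_3(\vartheta_3),\ N_2(\vartheta_2-\vartheta_3)+N_3(\vartheta_3)\bigr)\sim BP(\vartheta).
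\]
Almost surely $\X(\vartheta_n)=\X(\theta)$ for all large $n$. So, by (b),
\[
U_n=W^0(\X(\vartheta_n);\vartheta_n)-W^0(\X(\theta);\theta)\toas0\quad\text{in }\HH .
\]
By (\ref{bound}), (a) and the boundedness of $E_{\vartheta_n}m(\X)^4$, the variables $\|U_n\|_\HH^2$ are uniformly integrable. Hence $E\|U_n\|_\HH^2\to0$.

Use $n$ independent copies of $(N_1,N_2,N_3)$ to build a sample from $BP(\vartheta_n)$ and a sample from $BP(\theta)$. Compute $Z_n$ and $W_n'=S_nW^0(\cdot\,;\vartheta_n)$ from the first, and $W_n$ from the second. Since $U_n$ is centred,
\[
E\|W_n'-W_n\|_\HH^2=E\|U_n\|_\HH^2\to0 .
\]
By (a) and (c), Lemma \ref{lem} applies and gives $\|Z_n-W_n'\|_\HH=o_P(1)$. Thus $\|Z_n\|_\HH=\|W_n\|_\HH+o_P(1)\toL\sqrt Q$, by Theorem \ref{t2}. \hfill$\Box$

\vskip 4mm
\noindent{\bf Proof of Theorem \ref{t4}} \hspace{2pt}
Since $P_n$ has total mass one, $E_\theta\beta_n=0$. The likelihood ratio of the sample therefore has second moment $(1+E_\theta\beta_n^2/n)^n$ under $P_\theta$, and this is bounded in $n$. By the Cauchy--Schwarz inequality, events whose probability tends to $0$ under $P_\theta$ do so under $P_n$ as well. Hence $T_{n,w}=V_n+o_P(1)$ under $P_n$.

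The two equalities in (\ref{key}) hold whatever the law of the data. Fix $\xi$ with $Q<\infty$. By dominated convergence, $\sqrt n(e^{\ii s\Gamma/\sqrt n}-1)\to\ii s\Gamma$ in $L^2(P_\theta)$. With $\mu=E_\theta(\beta\Gamma)=\sum_j\sqrt{\lambda_j}\,c_j\xi_j$, it follows that
\begin{align*}
\sum_xP_n(x)e^{\ii s\Gamma(x)/\sqrt n}
&=E_\theta e^{\ii s\Gamma/\sqrt n}+n^{-1/2}E_\theta\bigl\{\beta_n(e^{\ii s\Gamma/\sqrt n}-1)\bigr\}\\
&=1+\frac{\ii s\mu-s^2Q/2}{n}+o(1/n).
\end{align*}
Taking $n$th powers and averaging over $\xi$, we obtain $Ee^{-s^2V_n/2}\to Ee^{\ii s\mu-s^2Q/2}$.

Finally, take $\zeta=(\zeta_j)$ independent of $\xi$, and put $Q_c=\sum_j\lambda_j(\zeta_j+c_j)^2$. This has finite mean, because $c_j^2\leq E_\theta\beta^2$. By (F2), the variable $\sum_j\sqrt{\lambda_j}\,\xi_j(\zeta_j+c_j)$ has law $N(\mu,Q)$ given $\xi$, and law $N(0,Q_c)$ given $\zeta$. So $Ee^{\ii s\mu-s^2Q/2}=Ee^{-s^2Q_c/2}$, and (F3) gives $V_n\toL Q_c$. \hfill$\Box$

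\section*{BIBLIOGRAPHY}
\setlength{\parindent}{0pt}
\setlength{\parskip}{3mm}

Baringhaus, L., and Henze, N. (1992). A goodness of fit test for the Poisson distribution based on the empirical generating function. {\it Statistics \& Probability Letters}, {\bf 13}, 269--274.

Beran, R. (1997). Diagnosing bootstrap success. {\it Annals of the Institute of Statistical Mathematics}, {\bf 49}, 1--24.

Bickel, P. J., and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. {\it The Annals of Statistics}, {\bf 9}, 1196--1217.

Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

Gregory, G. G. (1977). Large sample theory for $U$-statistics and tests of fit. {\it The Annals of Statistics}, {\bf 5}, 110--123.

Hubbard, J. (1959). Calculation of partition functions. {\it Physical Review Letters}, {\bf 3}, 77--78.

Kawamura, K. (1985). A note on the recurrent relations for the bivariate Poisson distribution. {\it Kodai Mathematical Journal}, {\bf 8}, 70--78.

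Kundu, S., Majumdar, S., and Mukherjee, K. (2000). Central limit theorems revisited. {\it Statistics \& Probability Letters}, {\bf 47}, 265--275.

Novoa-Mu\~noz, F. (2018). {\it Tests de bondad de ajuste para la distribuci\'on Poisson bivariante}. arXiv:1808.10777.

Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

Serfling, R. J. (1980). {\it Approximation Theorems of Mathematical Statistics}. Wiley, New York.

Wang, S., and Wei\ss, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

\end{document}
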